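# A Sharp Threshold for the Efficient Memorization Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a data distribution is covered by $S$ balls, each centered at a data point and with radius $1/\rho$ times the distance from its center to the other class. For $\rho>3$, Yu, Gao, Zhang and Miao construct a memorization network with error $\epsilon$ from $O(S\ln S/\epsilon)$ samples in polynomial time. We determine how far the constant $3$ and the logarithm can be improved. For every $1<\rho<\sqrt3$, the optimal sample complexity is $\Theta(S\ln S/\epsilon)$. For every $\rho>\sqrt3$, it is $\Theta(S/\epsilon)$. At $\rho=\sqrt3$, it is still superlinear in $S$. On both sides of the threshold, the optimal dependence on $S$ is attained in polynomial time.

## 1 Introduction

A memorization network classifies every training sample correctly, but it need not generalize. Yu et al. [1] study when a generalizable one can be computed efficiently. Around each data point they place a ball whose radius is the distance to the other class divided by $3.1$. The least number $S_{\mathcal D}$ of such balls covering the distribution $\mathcal D$ is its *efficient memorization sample complexity*. Their Theorem 7.3 shows that $S_{\mathcal D}\ln(S_{\mathcal D}/\delta)/\epsilon$ samples suffice for error $\epsilon$ and confidence $1-\delta$. Their Remark 7.2 allows any constant above $3$ in place of $3.1$.

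Write $S_\rho(\mathcal D)$ for the covering number with $\rho$ in place of $3.1$. The choice of $\rho$ matters: $S_{3.1}$ can be arbitrarily large while $S_{1.85}=2$. We ask how small $\rho$ can be, and whether the logarithm is needed.

First, we show that the logarithm cannot be removed below $\sqrt3$.

**Theorem 1.1** (Informal. See Section 4). *For $1<\rho<\sqrt3$, every algorithm needs $\Omega(S\ln S/\epsilon)$ samples on some distribution with $S_\rho(\mathcal D)\le S$. For $\rho=\sqrt3$, it needs $\Omega(S\sqrt{\ln S}/\epsilon)$ samples.*

Second, we show that both the factor $\ln S$ and the constant $\sqrt3$ are exact.

**Theorem 1.2** (Informal. See Section 5). *If $S_\rho(\mathcal D)\le S$, a generalizable memorization network can be obtained from $O(S\ln S/\epsilon)$ samples for any $\rho>1$, and from $O(S/\epsilon)$ samples for any $\rho>\sqrt3$. With an extra factor $\ln^3(1/\epsilon)$ in the sample size, it can be computed in polynomial time.*

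**Main Contributions.**

- We prove that a sample complexity linear in $S_\rho$ is possible if and only if $\rho>\sqrt3$.
- We construct distributions that force the full factor $\ln S$ arbitrarily close to this threshold.
- We give efficient memorization algorithms for every $\rho>1$, with optimal dependence on $S$ whenever $\rho\ne\sqrt3$.

## 2 Related work

**Memorization.** The number of parameters needed for memorization is studied in [2, 3, 4]. The closest work to ours is [1], which introduces $S_{\mathcal D}$. Its condition $\rho>3$ is the one under which the triangle inequality makes points of a common ball closer to each other than to the other class. The same constant appears in clustering [5].

**Unions of simple sets.** Taking unions of $S$ sets increases the VC dimension by a factor $O(S\ln S)$ [6]. This is tight in general [7] and for halfspaces [8]. For maxima of affine functions, Attias and Kontorovich [9] prove a dimension-free upper bound when the norms are bounded, and a lower bound when they are not. These lower bounds do not maintain a fixed relative margin, so they do not apply to a fixed $\rho>1$.

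**Techniques.** Our lower bound uses Tanner codes [10]. The idea of replacing a product space by a smaller code with similar geometry is inspired by the short code [11]. Our $O(S\ln S)$ upper bound adapts the greedy methods of [12, 13] and the perceptron argument [14]. We also use boosting by filtering [15, 16], the one-inclusion predictor [17, 18], and bit extraction [19]. The new ingredients are the lower bound construction and the learner for $\rho>\sqrt3$.

## 3 Notation

Norms are Euclidean and balls are closed. Constants in $O,\Omega,\Theta$ may depend on $\rho$ and on nothing else. Throughout, $0<\epsilon\le1/10$ and $S$ is sufficiently large in terms of $\rho$.

### 3.1 Data distribution and memorization algorithm

As in [1], $\mathcal D(n,c)$ is the set of distributions on $[0,1]^n\times\{-1,1\}$ in whose support points with opposite labels are at distance at least $c>0$. The accuracy of a ReLU network $\mathcal F$ is
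$$A_{\mathcal D}(\mathcal F)=\Pr_{(x,y)\sim\mathcal D}(\operatorname{Sgn}\mathcal F(x)=y).$$

A *memorization algorithm* $\mathcal L$ maps a training set $\mathcal D_{tr}$ to a ReLU network that classifies all of $\mathcal D_{tr}$ correctly. We allow it to be randomized and to know $\rho,S,\epsilon,n,c$. It is *efficient* if, for fixed $\rho$, its running time is polynomial in the bit-size of $\mathcal D_{tr}$ and in $\ln(2+1/c)$.

### 3.2 Nearby set and sample complexity

**Definition 3.1.** For $(x,y)$ in the support of $\mathcal D$, let $L_{(x,y)}$ be the distance from $x$ to the support points with label $-y$. A *$\rho$-nearby set* is a subset of the support whose balls $B(x,L_{(x,y)}/\rho)$ cover all support points. Its minimum size is $S_\rho(\mathcal D)$.

Thus $S_\rho$ is nondecreasing in $\rho$, and $S_{\mathcal D}=S_{3.1}(\mathcal D)$.

**Definition 3.2.** $\mathcal N_\rho(S,\epsilon)$ is the least $N$ such that, for every $n$ and $c$, some memorization algorithm satisfies
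$$\Pr_{\mathcal D_{tr}\sim\mathcal D^N}\big(A_{\mathcal D}(\mathcal L(\mathcal D_{tr}))\ge1-\epsilon\big)\ge 2/3$$
for all $\mathcal D\in\mathcal D(n,c)$ with $S_\rho(\mathcal D)\le S$.

**Remark 3.3.** No bound is possible for $\rho=1$. Any labeling of $0,e_1,\dots,e_n$ has the origin as a $1$-nearby set.

## 4 Lower bound for the sample complexity

**Theorem 4.1.**

1. *If $1<\rho<\sqrt3$, then $\mathcal N_\rho(S,\epsilon)=\Omega(S\ln S/\epsilon)$. The hard distributions have finite support and dimension $O(\ln S)$.*
2. *$\mathcal N_{\sqrt3}(S,\epsilon)=\Omega(S\sqrt{\ln S}/\epsilon)$.*
3. *For every $\rho>1$, $\mathcal N_\rho(S,\epsilon)=\Omega(S/\epsilon)$.*

**Proof Idea.** *Encode words of length $K$ as one-hot vectors. The centers are words, and the other data points are words with one symbol erased. A center is at distance $1$ from its $K$ erasures and at least $\sqrt3$ from all other erasures. If the alphabet is much larger than $2^K$, then even under random labels most points belong to a ball with $K$ equal labels. So $S$ balls carry $\Omega(SK)$ independent labels.*

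*This needs $2^{\Theta(K^2)}$ points, which gives $K\approx\sqrt{\ln S}$. To reach $K\approx\ln S$, we construct a code with only $2^{O(K)}$ words and almost the same distances. The proof is in Appendix A.*

**Remark 4.2.** The constant $3$ of [1] is the exact threshold for the $\ell_1$ metric. Our examples are built from scaled $0/1$ vectors, on which the $\ell_1$ distance is proportional to the squared Euclidean distance. So for $\ell_1$, parts 1 and 2 hold with $3$ in place of $\sqrt3$. For $\rho>3$ in any metric, the nearest neighbor rule makes a leave-one-out error only at a point that is alone in its ball. Its expected error is therefore at most $S/(N+1)$.

## 5 Efficient memorization algorithms with optimal dependence on $S$

**Theorem 5.1.** *Let $d=S$ if $\rho>\sqrt3$, and $d=S\ln S$ if $1<\rho\le\sqrt3$.*

1. *$\mathcal N_\rho(S,\epsilon)=O(d/\epsilon)$.*
2. *An efficient memorization algorithm meets the requirement of Definition 3.2 with $O(d\ln^3(1/\epsilon)/\epsilon)$ samples.*

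**Proof Idea.** *It suffices to beat random guessing by a constant. For $\rho>\sqrt3$, either the nearest neighbor rule does so, or many points can be grouped into blocks of constant size inside the covering balls. Without seeing the labels, we solve a convex program over all possible blocks. On average, its solution has squared distance at most about $3r^2$ from the centers of the unknown balls of radius $r$ that it meets. The other class has squared distance at least $\rho^2r^2$. Hence the labels on the selected blocks correlate with a quadratic function, which we use to predict. The proof is in Appendix B.*

**Corollary 5.2.** *$\mathcal N_\rho(S,\epsilon)=\Theta(S\ln S/\epsilon)$ for $1<\rho<\sqrt3$, and $\mathcal N_\rho(S,\epsilon)=\Theta(S/\epsilon)$ for $\rho>\sqrt3$.*

A better analysis of the network in [1] cannot reach the threshold, since it already fails at $1.85>\sqrt3$.

**Proposition 5.3.** *For every $N\ge10$, there is a distribution with $S_{1.85}(\mathcal D)=2$ on which the network of [1, Theorem 7.3], built from $N$ samples, has expected error at least $1/6$.*

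The proof is in Appendix C.

## 6 Conclusion

The constant $3$ in [1] can be lowered to any $\rho>1$ while keeping the order $S\ln S$. The logarithm can also be removed exactly when $\rho>\sqrt3$.

**Limitation and future work.** At $\rho=\sqrt3$, we only locate the order between $S\sqrt{\ln S}$ and $S\ln S$. Our efficient algorithms lose a factor $\ln^3(1/\epsilon)$, and their running times have large exponents depending on $\rho$. Unlike the algorithm of [1], they are randomized and are given $S$, $\epsilon$ and $c$.

## Appendix A. Proof of Theorem 4.1

### A.1 From a frame to a lower bound

**Definition A.1.** Let $K\ge10$ and $0\le\eta<1$. Let $V$ be a finite abelian group with subgroups $U_1,\dots,U_K$ of a common order $U$. Let $X$ be the disjoint union of the coset spaces $V/U_i$. A *$(K,\eta)$-frame* consists of these objects and a map $\Phi$ from $V\sqcup X$ to a Euclidean space, such that:

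- **(F1)** For $v\in V$ and $\xi\in X$, the value $\|\Phi(v)-\Phi(\xi)\|^2$ lies in $[1-\eta,1+\eta]$ if $v\in\xi$, and is at least $3-\eta$ otherwise.
- **(F2)** $\|\Phi(\xi)-\Phi(\xi')\|^2\ge2-\eta$ for distinct $\xi,\xi'\in X$.
- **(F3)** $|U_i\cap U_j|\le8^{-K}U$ for $i\ne j$.

By (F3), $U\ge8^K$. Hence $K\le|X|=K|V|/U\le|V|$.

**Lemma A.2.** *Suppose that a $(K,\eta)$-frame exists, $\rho^2(1+\eta)\le3-2\eta$, and $S\ge2000|V|^2$. Then $\mathcal N_\rho(S,\epsilon)\ge10^{-7}SK/\epsilon$.*

*Proof.* **Part One: the geometry.** Call the elements of $X\times X$ *ground points*.

- A *positive center* is a pair $(v,\xi')\in V\times X$. Its $K$ *leaves* are the ground points $(\xi,\xi')$ with $v\in\xi$.
- A *negative center* is a pair $(\xi,v')\in X\times V$. Its $K$ leaves are the ground points $(\xi,\xi')$ with $v'\in\xi'$.

Embed all pairs by $\Phi\times\Phi$. A center has squared distance at most $1+\eta$ from its leaves. By (F1) and (F2), its squared distance from any other ground point is at least $\min\{3-\eta,(1-\eta)+(2-\eta)\}=3-2\eta$.

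Two centers $(v,\xi')$ and $(\xi,v')$ of opposite signs share the leaf $(\xi,\xi')$ if $v\in\xi$ and $v'\in\xi'$. Otherwise, their squared distance is at least $3-\eta$.

Take far-apart translates of this configuration, so that the total number $m$ of ground points lies in $[SK/4000,SK/2000]$. This is possible because $|X|^2\le SK/2000$. Note that $m\ge100$. Add a distant point $x_0$ and map everything into $[0,1]^n$ by a similarity. Let $c$ be the least distance between distinct points of the result.

**Part Two: random labels have a small cover.** Give the ground points independent uniform labels. Independently, keep each center with probability $\theta=100\cdot2^{K-1}/U\le1$. A center is *active* if it is kept and all its leaves have its sign. A ground point is *covered* if it is a leaf of an active center.

There are $mU/K$ centers of each sign, so the expected number of active centers is $100m/K$.

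Fix a ground point and condition on its label. It is a leaf of $U$ centers of that sign. Let $Z$ be the number of active ones, so $\mathbb EZ=100$. Two of these centers are active independently unless they share another leaf. In that case their $V$-components differ by an element of $U_i\cap U_j$, where $i$ is determined by the ground point and $j\ne i$. By (F3),
$$\operatorname{Var}Z\le100+U^2K8^{-K}\theta^22^{1-K}\le101.$$
Chebyshev's inequality gives $\Pr(Z=0)\le0.0101$.

Call the outcome *good* if at most $1000m/K$ centers are active and at most $m/10$ ground points are uncovered. By Markov's inequality, it is good with probability at least $0.79$.

**Part Three: the distribution.** Fix $1\le N\le m/(1280\epsilon)$. For a good outcome, define $\mathcal D$ as follows.

- With probability $8\epsilon$, draw a uniform ground point. Output it with its label if it is covered, and output $(x_0,1)$ otherwise.
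- With probability $1/(100N)$, output a uniform active center, labeled by its sign.
- Otherwise, output $(x_0,1)$.

Active centers of opposite signs share no leaf. By Part One, before rescaling, each active center has $L^2\ge3-2\eta\ge\rho^2(1+\eta)$. Its ball therefore contains its leaves. So the active centers and $x_0$ form a $\rho$-nearby set of size at most $S/2+1\le S$. Also, $\mathcal D\in\mathcal D(n,c)$.

**Part Four: no algorithm generalizes.** Condition on the coins of the algorithm, on which of the three cases occurs in each draw, and on the ground points drawn. These choices are independent of Part Two. Except with probability $0.11$, no center is drawn and the first case occurs at most $m/16$ times.

The training set then has at most $3^{m/16}$ possible values, and so does the output. By Hoeffding's inequality, the probability that any of these outputs agrees with more than $3m/4$ of the random labels is at most
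$$3^{m/16}e^{-m/8}<0.01.$$
If none does and the outcome is good, the error is at least $8\epsilon(1/4-1/10)>\epsilon$.

So the probability that the outcome is good and the algorithm succeeds is at most $0.12<\frac23\cdot0.79$. For some good outcome, the success probability is below $2/3$. Hence $\mathcal N_\rho(S,\epsilon)>m/(1280\epsilon)\ge10^{-7}SK/\epsilon$. ∎

### A.2 Construct a small frame

**Lemma A.3.** *Let $q>17$ be a prime, $R\ge21$, and $K=q^{R-20}$. There is a $(K,17/q)$-frame with $\log_2|V|\le2q^{42}K$, in dimension at most $C_qK$, where $C_q$ depends only on $q$.*

*Proof.* Set
$$\ell=q^R,\quad k=q^{16}\ell,\quad a=k/q^4,\quad h=\ell/q^2,\quad s=q^{14}-q^{13},\quad Q=4^{q^6}.$$
Then $sh=(1-1/q)a$ and $Q^{a/q^2}=4^k$. Let $\mathcal H$ be the set of graphs of linear maps $\mathbb F_q^{R-2}\to\mathbb F_q^2$. It consists of $\ell^2/q^4$ subspaces of $\mathbb F_q^R$, each with $h$ points.

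**Part One: a sparse family of lines.** Let $e=\{p+tp':t\in\mathbb F_q\}$, where $p,p'$ are independent and uniform in $\mathbb F_q^R$. We call $e$ a line even if $p'=0$. Write $\pi(P)=\Pr(e\subset P)$. For distinct $H,H'\in\mathcal H$, we have $\pi(H)=q^{-4}$ and $\pi(H\cap H')\le q^{-6}$.

Let $P$ be disjoint from $H$. If $e\subset H\cup P$ and $e\not\subset H$, then $p+tp'\in P$ for at least $q-1$ values of $t$. The points $p+tp'$ are uniform and pairwise independent. Counting ordered pairs of distinct values of $t$ gives
$$\pi(H\cup P)-\pi(H)\le\frac q{q-2}\Big(\frac{|P|}{\ell}\Big)^2.\tag{1}$$

Draw independent lines $e_1,\dots,e_k$, and put $T(P)=\{j:e_j\subset P\}$. Since $2^\ell\cdot2e^{-2\ell}<1$, Hoeffding's inequality lets us fix the lines so that
$$\big||T(P)|-\pi(P)k\big|\le a/q^4\quad\text{for every }P\subset\mathbb F_q^R.\tag{2}$$

Now let $J\subset[k]\setminus T(H)$ have size $ua$, where $q^{-2}\le u\le1-8/q$. Put $P=\big(\bigcup_{j\in J}e_j\big)\setminus H$. Then $J\subset T(H\cup P)\setminus T(H)$, so (1) and (2) give
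$$(|P|/h)^2\ge(1-2/q)(u-2q^{-4})\ge(1-2/q)^2u.$$
Since $1/q\le\sqrt u\le1-4/q$, it follows that
$$s|P|-|J|\ge a\sqrt u\,(1-3/q-\sqrt u)\ge a/q^2.\tag{3}$$

**Part Two: a code with a gap.** For each $p\in\mathbb F_q^R$, draw $s$ independent uniform homogeneous linear equations over $\mathbb F_Q$ in the variables $\{v_j:p\in e_j\}$. Let $V\subset\mathbb F_Q^k$ be the common solution space. Let $\mathrm{wt}_H(v)$ be the number of nonzero coordinates of $v$ outside $T(H)$.

The equations at points outside $H$ involve only coordinates outside $T(H)$. A word on these coordinates, with support $J$ as above, satisfies those equations with probability $Q^{-s|P|}$. There are at most $Q^{|J|}$ words with support $J$. By (3), the union bound over $H$, $J$ and these words is at most
$$\ell^22^kQ^{-a/q^2}=\ell^22^{-k}<1.$$
We may therefore fix $V$ so that, for all $H\in\mathcal H$ and $v\in V$,
$$\mathrm{wt}_H(v)<a/q^2\quad\text{or}\quad\mathrm{wt}_H(v)>(1-8/q)a.\tag{4}$$

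**Part Three: the subgroups.** Put $U_H=\{v\in V:\mathrm{wt}_H(v)<a/q^2\}$. This is a subspace by (4), since $2/q^2<1-8/q$. A word supported on $T(H)$ only has to satisfy the $sh$ equations at points of $H$. Hence
$$\dim U_H\ge|T(H)|-sh\ge(q^{-1}-q^{-4})a\ge5a/q^2.$$

For $H\ne H'$, every word in $U_H\cap U_{H'}$ has at most $2a/q^2+|T(H\cap H')|\le4a/q^2$ nonzero coordinates. A subspace of dimension $b$ contains a word with at least $b$ nonzero coordinates. So $\dim(U_H\cap U_{H'})\le4a/q^2$, and
$$|U_H\cap U_{H'}|\le4^{-k}|U_H|\le8^{-K}|U_H|.$$

The dimensions of the $U_H$ take at most $k$ values. Choose $|\mathcal H|/k=K$ members of $\mathcal H$ for which they agree. These subgroups satisfy (F3). Moreover, $\log_2|V|\le2q^6k=2q^{42}K$.

**Part Four: the embedding.** Let $\Phi(v)\in\mathbb R^{kQ}$ be the concatenation of the one-hot encodings of $v_1,\dots,v_k$, divided by $\sqrt a$. For each coset $\xi$ of a chosen $U_H$, fix $v_\xi\in\xi$. Obtain $\Phi(\xi)$ from $\Phi(v_\xi)$ by setting the blocks indexed by $T(H)$ to zero. Then
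$$a\|\Phi(v)-\Phi(\xi)\|^2=|T(H)|+2\,\mathrm{wt}_H(v-v_\xi).$$
By (2) and (4), this gives (F1) with $\eta=17/q$.

Distinct cosets of the same $U_H$ have squared distance at least $2(1-8/q)$. Cosets belonging to $H\ne H'$ have squared distance at least
$$|T(H)\triangle T(H')|/a\ge2-2q^{-2}-4q^{-4}.$$
This gives (F2). ∎

### A.3 The proof of Theorem 4.1

(1) Choose a prime $q>17$ so large that $\eta=17/q$ satisfies $\rho^2(1+\eta)\le3-2\eta$. Let $K$ be the largest power of $q$ with $2000\cdot2^{4q^{42}K}\le S$. Then $K=\Theta(\ln S)$, and Lemmas A.3 and A.2 give the claim.

(2) Let $V=(\mathbb Z/8^K\mathbb Z)^K$, and let $U_i$ be its $i$-th coordinate subgroup. Embed words by one-hot encoding. Embed a coset of $U_i$ by setting the $i$-th block of any of its words to zero. This is a $(K,0)$-frame with $|V|=8^{K^2}$. Lemma A.2 applies with $\rho=\sqrt3$ and $K=\Theta(\sqrt{\ln S})$.

(3) Take any $m=S-1$ distinct ground points with random labels, declare them all covered, and use no centers. The support, including $x_0$, is a nearby set of size $S$. Part Four of the proof of Lemma A.2 applies unchanged. ∎

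## Appendix B. Proof of Theorem 5.1

A *$\rho$-cover* of a labeled set is a family of balls $B(v,r)$, with $r>0$, that contains all its points. Each ball has a sign $\sigma$, and every point with label $-\sigma$ must be at distance at least $\rho r$ from $v$. The centers are arbitrary.

Call a distribution *$(\rho,S)$-covered* if its support is a finite set of rational points with a $\rho$-cover of size at most $S$. A *weak learner* returns, on every such distribution and with probability at least $\lambda$, a classifier with error at most $1/2-\gamma_0$. Here $\lambda,\gamma_0>0$ depend only on $\rho$. A learner is *polynomial-time* if both training and evaluation are.

### B.1 A weak learner for every $\rho>1$

**Lemma B.1.** *For $\rho>1$, there is a polynomial-time weak learner using $O(S\ln S)$ samples.*

*Proof.* Fix a rational $0<\alpha\le(\rho^2-1)/32$, and let $k=\lceil1/(16\alpha^2)\rceil$. Given $m$ samples, a *candidate* is a ball
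$$B(u,\|x^*-u\|),\qquad u=x_0+\alpha\sum_{i=1}^k(x_i-z_i),$$
where $x^*,x_i,z_i$ are sample points. Repetitions are allowed.

Let $B(v,r)$ be a positive ball of the cover, containing a nonempty set $P$ of samples. We claim that some candidate contains $P$ and no negative sample.

Start with $u\in P$. While some $x\in P$ and negative sample $z$ satisfy $\|z-u\|\le\|x-u\|$, add $\alpha(x-z)$ to $u$. If $\|u-v\|\le r$ before the step, then $\|x-z\|\le4r$. Also,
$$2\langle v-u,x-z\rangle=\big(\|z-v\|^2-\|x-v\|^2\big)-\big(\|z-u\|^2-\|x-u\|^2\big)\ge32\alpha r^2.$$
So each step decreases $\|u-v\|^2$ by at least $16\alpha^2r^2$. The process stops within $k$ steps. Taking $x^*$ to be the point of $P$ farthest from $u$ proves the claim.

Among the candidates with no negative sample, greedily select $3S$ to cover the positive samples. Predict $+1$ exactly on their union. This misclassifies at most $e^{-3}m<m/20$ samples.

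The classifier is constant or is determined by $t=3S(2k+2)$ sample indices. Fix these indices, and assume $t\le m/2$. If the true error exceeds $1/4$, Hoeffding's inequality on the other samples bounds the probability of so few mistakes by $e^{-m/50}$. For a suitable $m=O(S\ln S)$, we have $(m^t+1)e^{-m/50}\le1/2$. ∎

### B.2 A weak learner for $\rho>\sqrt3$

In a labeled list, call a point a *mistake* if its nearest other entry has the opposite label. Ties are broken lexicographically.

**Lemma B.2.** *For $\rho>\sqrt3$, there are an integer $K$ and a polynomial-time algorithm that maps unlabeled rational points $x_1,\dots,x_m$ to a matrix $M$ with the following properties.*

1. *$M_{ii}=0$ and $\sum_j|M_{ij}|\le1$. The rows and columns of repeated points are zero.*
2. *$y^\top My\ge-m/K$ for every $y\in\{-1,1\}^m$.*
3. *If the labeling $y$ has a $\rho$-cover of size at most $m/(8K)$ and more than $m/4$ mistakes, then $y^\top My\ge15m/K$.*

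*Proof.* We may assume $\rho\le2$. Fix a rational $\eta\in(0,1)$ with
$$(\rho^2-1)(1+\eta)^{-2}\ge2+2\eta.\tag{5}$$
Such an $\eta$ exists because $\rho^2>3$. The constants $J,\kappa,C_0$ below do not depend on $K\ge2$, which is chosen last.

**Part One: blocks.** Put $\delta_i=\min_{j\ne i}\|x_i-x_j\|$. A *block* is a $K$-element set $A\subset[m]$ whose points satisfy $0<\operatorname{diam}A\le3\delta_i$ for all $i\in A$. Let $\mu_A$ be their mean, and $s_A^2$ their mean squared distance to $\mu_A$. The *scale* $t_A$ is the least integer power of $1+\eta$ that is at least $s_A$.

All distances within $A$ are at least $\operatorname{diam}A/3$, so $\operatorname{diam}A/6\le s_A\le\operatorname{diam}A$. Therefore
$$\operatorname{diam}A\le6t_A,\qquad \delta_i/6\le t_A\le6\delta_i\quad(i\in A).\tag{6}$$
In particular, the blocks containing $i$ have at most $J=J(\eta)$ different scales. Define the *core*
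$$A^\circ=\{i\in A:\|x_i-\mu_A\|^2\le(1+\eta)t_A^2\}.$$
By Markov's inequality, $|A^\circ|\ge\eta K/2$.

**Part Two: the convex program.** Let $\mathcal W$ be the polytope of weights $w_A\ge0$ on blocks with
$$\sum_{A\ni i}w_A\le1\ \text{ for all } i,\qquad K\sum_Aw_A\ge m/8.$$
If it is empty, output $M=0$. For $w\in\mathcal W$, define
$$p_{it}=\sum w_A,\qquad u_{it}=\sum w_A\frac{\mu_A-x_i}{t},$$
where both sums are over blocks with $t_A=t$ and $i\in A^\circ$. Use primes for the same quantities at $w'$. With $0/0=0$, put
$$G(w,w')=\sum_{i,t}\Big(\eta\,p_{it}p'_{it}+2\langle u_{it},u'_{it}\rangle-p_{it}\frac{\|u'_{it}\|^2}{2p'_{it}}\Big).$$

This function is linear in $w$ and concave in $w'$. Since $\|u'_{it}\|\le2p'_{it}$, it is Lipschitz with a constant polynomial in $m$.

There are at most $Jm$ terms, and $\sum p_{it}\ge\eta m/16$. By the Cauchy–Schwarz inequality,
$$G(w,w)=\sum_{i,t}\Big(\eta p_{it}^2+\tfrac32\|u_{it}\|^2\Big)\ge2\kappa m,\qquad\kappa=\frac{\eta^3}{512J}.$$
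The minimax theorem now gives $\max_{w'}\min_wG(w,w')\ge2\kappa m$.

There are at most $m^K$ variables. The concave function $w'\mapsto\min_wG(w,w')$ and a supergradient can be computed by linear programming. So the ellipsoid method finds, in polynomial time, a point $w'\in\mathcal W$ with
$$G(w,w')\ge\kappa m\quad\text{for all }w\in\mathcal W.\tag{7}$$

**Part Three: the matrix.** For $j\in A$, put $z=(x_j-\mu_A)/t_A$ and $\psi_A(j)=(1,z,\|z\|^2)/37$. By (6), $\|\psi_A(j)\|\le1$. For $i\ne j$, define
$$M_{ij}=\frac1K\sum_{A\ni i,j}w'_A\langle\psi_A(i),\psi_A(j)\rangle,$$
and set $M_{ii}=0$. Property 1 follows, since a repeated point lies in no block.

Put $\beta_A=\frac1K\sum_{j\in A}y_j\psi_A(j)$. Since $K\sum_Aw'_A\le m$,
$$y^\top My\ge K\sum_Aw'_A\|\beta_A\|^2-\frac mK.\tag{8}$$
This gives property 2.

**Part Four: comparison with the cover.** Let $y$ be as in property 3. A mistake $x_i$ in a ball $B(v,r)$ of the cover has $\delta_i\ge(\rho-1)r\ge2r/3$. So any $K$ mistakes in one ball form a block.

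Assign each mistake to a ball containing it, and split the mistakes of each ball into disjoint blocks. Fewer than $K$ are left over per ball, so at least $m/8$ points are used. The indicator $w$ of these blocks belongs to $\mathcal W$. In particular, $\mathcal W$ is nonempty.

Fix one such block $A$, its ball $B(v,r)$ with sign $\sigma$, and an index $i\in A^\circ$. Choose the unit of length so that $t=t_A=1$. By (6), $r\le9$. Put
$$g(x)=\rho^2r^2-\|x-v\|^2.$$
Since $g\le0$ on points with label $-\sigma$, we have $g(x_j)\le\sigma y_jg(x_j)$ for every $j$.

Let $A'$ be any block of the same scale whose core contains $i$. Write $\bar g_{A'}$ for the mean of $g$ on $A'$. By (6), $\|v-\mu_{A'}\|\le15$. So on $A'$, the value $g(x_j)$ is a linear function of $\psi_{A'}(j)$ whose norm is at most an absolute constant $C_0$. Therefore
$$\bar g_{A'}\le C_0\|\beta_{A'}\|.\tag{9}$$

For a lower bound, put $b=\mu_A-x_i$ and $h=v-\mu_A$. Since the points of $A$ lie in $B(v,r)$,
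$$r^2\ge s_A^2+\|h\|^2\ge(1+\eta)^{-2}+\|h\|^2.$$
Expanding $\|\mu_{A'}-v\|^2$ around $x_i$ and using (5), we get
$$\begin{aligned}
\bar g_{A'}&=\rho^2r^2-s_{A'}^2-\|\mu_{A'}-v\|^2\\
&\ge(\rho^2-1)r^2-2-\eta+2\langle b+h,\mu_{A'}-x_i\rangle\\
&\ge\eta+2\|h\|^2+2\langle b+h,\mu_{A'}-x_i\rangle.
\end{aligned}$$
Multiply by $w'_{A'}$, sum over these $A'$, and minimize over $h$:
$$\sum_{A'}w'_{A'}\bar g_{A'}\ge\eta p'_{it}+2\langle b,u'_{it}\rangle-\frac{\|u'_{it}\|^2}{2p'_{it}}.$$

The right side is the $(i,t)$ term of $G(w,w')$, because $p_{it}=1$ and $u_{it}=b$. All terms of $G(w,w')$ not arising in this way are zero. Summing over $A$ and $i$ counts each $A'$ at most $K$ times. So (7) and (9) give
$$K\sum_{A'}w'_{A'}\|\beta_{A'}\|\ge\kappa m/C_0.$$
By the Cauchy–Schwarz inequality and (8),
$$y^\top My\ge(\kappa/C_0)^2m-m/K.$$
Taking $K\ge16(C_0/\kappa)^2$ proves property 3. ∎

**Lemma B.3.** *For $\rho>\sqrt3$, there is a polynomial-time weak learner using $O(S)$ samples.*

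*Proof.* Put $m=8KS$ and draw $m-1$ samples. Output one of two classifiers, each with probability $1/2$.

The first is the nearest neighbor rule. The second adds the test point to the sample, sorts the $m$ points lexicographically, and computes $M$. If the test point $x$ has index $i$, it sets $f(x)=\sum_{j\ne i}M_{ij}y_j\in[-1,1]$. It then compares $f(x)$ with a threshold drawn once, uniformly from a grid in $[-1,1]$ with mesh $1/(10K)$.

Let $E$ be the event that $m$ independent samples contain more than $m/4$ mistakes. If $\Pr(E)\le1/8$, exchangeability shows that the first classifier has expected error at most $3/8$. Otherwise, exchangeability and Lemma B.2 give
$$\mathbb E[yf(x)]=\frac{\mathbb E[y^\top My]}m\ge\frac18\cdot\frac{15}K-\frac78\cdot\frac1K=\frac1K.$$
The second classifier then has expected error at most $1/2-1/(4K)$. In either case, Markov's inequality gives the constants $\lambda$ and $\gamma_0$. ∎

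### B.3 From weak learning to small error

**Lemma B.4.** *Suppose that a polynomial-time weak learner uses $d$ samples. On $(\rho,S)$-covered distributions, error $\epsilon$ can be reached with probability $0.9$:*

1. *from $O(d/\epsilon)$ samples;*
2. *in polynomial time, from $O(d\ln^3(1/\epsilon)/\epsilon)$ samples.*

*Proof.* (1) Suppose that every labeling of some $m$ rational points has a $\rho$-cover of size at most $S$. Run the weak learner on the uniform distribution over these points, with random labels. Given its coins and the sample positions, it has at most $2^d$ outputs. Hoeffding's inequality gives $\lambda\le2^de^{-2\gamma_0^2m}$, so $m=O(d)$.

Thus the partial concept class of labeled sets with such a cover has VC dimension $O(d)$. For a partial concept class of VC dimension $d_0$, the one-inclusion predictor with $N$ samples has expected error at most $d_0/(N+1)$ on every realizable distribution [17, 18]. Markov's inequality proves (1).

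(2) Repeat the weak learner and select its best output on fresh samples. With $d'=Cd\lceil\ln(1/\epsilon)\rceil$ samples, this gives error at most $1/2-\gamma$ for a dyadic constant $\gamma\in(0,1/4]$. By increasing the constant $C$, we can make the failure probability smaller than any fixed power of $\epsilon$.

For an integer $z$, put
$$\omega(z)=\min\{1,(1-2\gamma)^z\},\qquad\phi(z)=\sum_{j\ge z}\omega(j).$$
Choose an integer $\Lambda=O(\ln(1/\epsilon))$ with $\omega(\Lambda)\le\gamma\epsilon/8$. Maintain an integer-valued function $F$ with $|F|\le\Lambda$, starting at $F=0$. Write $W=\mathbb E\,\omega(yF(x))$ and $\Psi=\mathbb E\,\phi(yF(x))$. The error of $\operatorname{Sgn}F$ is at most $W$, and
$$W\le\Psi\le\big(\Lambda+1/(2\gamma)\big)W.$$

In each round, draw $\lceil2d'/\epsilon\rceil$ samples and accept each with probability $\omega(yF(x))$. If fewer than $d'$ are accepted, stop and output $\operatorname{Sgn}F$. Otherwise, train a classifier $f$ on $d'$ accepted samples, whose distribution is again $(\rho,S)$-covered. Replace $F$ by $F+f$, clipped to $[-\Lambda,\Lambda]$.

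By Chernoff bounds, a round continues if $W\ge\epsilon$ and stops if $W\le\epsilon/4$, except with probability $e^{-\Omega(d')}$. If $W>\epsilon/4$ and training succeeds, the change in $\Psi$ is at most
$$W\Big(-\big(\tfrac12+\gamma\big)+\frac{1/2-\gamma}{1-2\gamma}\Big)+\omega(\Lambda)\le-\frac{\gamma W}2\le-\frac{\gamma\Psi}{2\Lambda+1/\gamma}.$$

Initially $\Psi=1/(2\gamma)$. Unless a failure occurs, the procedure therefore stops within $O(\ln^2(1/\epsilon))$ rounds, with $W<\epsilon$. Impose this limit on the number of rounds. For large $C$, the total failure probability is below $0.1$. ∎

### B.4 Construct the network

Choose $\rho'\in(1,\rho)$, with $\rho'>\sqrt3$ if $\rho>\sqrt3$. A $\rho$-nearby set gives a $\rho$-cover with radii at least $c/\rho$. If only one label occurs, use one large ball. Hence there is a constant $\zeta>0$ such that moving every point by at most $\zeta c$ leaves a $\rho'$-cover of size at most $S$.

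Let $N$ be the sample size in the relevant part of Lemma B.4, for $\rho'$ and error $\epsilon/2$. Take the least integer $B\ge1$ such that $\Delta=2^{-B}$ satisfies $\Delta\sqrt n\le\zeta c$. Let $T$ be the least power of two with $T\ge100n(N+2/\epsilon)$.

Draw $u$ uniformly from $\{0,\dots,T-1\}$, and round coordinatewise:
$$x\mapsto\Delta\lfloor x/\Delta+u/T\rfloor.$$
The rounded distribution is $(\rho',S)$-covered. Apply Lemma B.4 to it, with the weak learner of Lemma B.1 or B.3. Override the resulting classifier by the true labels at the rounded training points. This cannot increase its error.

Call $u$ *bad* for $x$ if some coordinate of $x/\Delta+u/T$ has fractional part at least $1-1/T$. At most $n$ values of $u$ are bad for a given $x$. So with probability at least $0.98$, the chosen $u$ is bad for no training point and for at most an $\epsilon/2$ fraction of $\mathcal D$.

If $u$ is bad for a training point, or two rounded training points have conflicting labels, output the memorization network of [1, Theorem 7.3]. The second event never occurs under our assumptions on $\mathcal D$.

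Otherwise, note that whenever the fractional part of $z$ is below $1-1/T$,
$$\mathbf 1[z\ge2^j]=\operatorname{Relu}\big(T(z-2^j)+1\big)-\operatorname{Relu}\big(T(z-2^j)\big).$$
Apply this for $j=B,\dots,0$, subtracting $2^j$ whenever the result is $1$. This extracts the binary digits of the rounded point exactly whenever $u$ is not bad for $x$.

Feed these digits into a Boolean circuit for the classifier, with its gates implemented by ReLU units. The resulting network memorizes the training set. Its error is at most $\epsilon$ with probability at least $0.88$. In case 2 of Lemma B.4, the circuit has polynomial size and can be constructed in polynomial time. This proves both parts of Theorem 5.1. ∎

## Appendix C. Proof of Proposition 5.3

In $\mathbb R^N\times\mathbb R$, take the $2N$ points $(e_i,\pm2/3)$ and the two centers $(0,\pm7/6)$. Label each by the sign of its last coordinate. Give the centers total mass $1/(100N)$, and spread the rest uniformly over the other points. A similarity places this configuration in the unit cube without affecting the argument.

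Each center has squared distance $5/4$ from the other points of its class, and $157/36$ from the opposite class. Since $157/45>1.85^2$, we have $S_{1.85}(\mathcal D)=2$. In contrast, each ball for $\rho=3.1$ contains only its own center, so $S_{3.1}(\mathcal D)=2N+2$.

By [1, Appendix H], the network assigns to $x$ the label of a training point $z$ whenever
$$\|x-z'\|^2-\|x-z\|^2\ge0.02\|z-z'\|^2$$
for all training points $z'$ of the other label.

Suppose that the training set contains both labels and no center. Suppose also that it contains $z=(e_i,-2\sigma/3)$ but not the test point $x=(e_i,2\sigma/3)$. The inequality then reads $2-16/9\ge0.02\cdot34/9$, which holds. So $x$ is misclassified. This event has probability at least
$$0.98\Big[\big(1-\tfrac1{2N}\big)^N-\big(1-\tfrac1N\big)^N-2^{1-N}\Big]\ge0.98\Big[\frac1{2e}-2^{-9}\Big]>\frac16.\qquad∎$$
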